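# ON THE MAXIMUM ERROR IN ESTIMATING A LIPSCHITZ DENSITY

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a density on $\mathbb R^d$, known only to have Lipschitz constant at most 1. Let $M_n$ be the maximum error of an estimator, and $L_n$ the place where it occurs. This paper determines the best limit law for $M_n$ that can be guaranteed uniformly over such densities, with $d$ fixed. The law is double-exponential. For $d\ge2$, its constant is $(d/e)^d$ times the density of the best sphere packing of $\mathbb R^d$. For $d=1$ there is a different explicit constant, attained by adding a long-range correction to the usual kernel. One sequence of priors is least favorable at all confidence levels. Under these priors, $L_n$ and $M_n$ are asymptotically independent for every estimator attaining the best law, and $L_n$ has an explicit limit law with compact support.

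## 1. Introduction

Freedman [7] showed, under smoothness and growth conditions, that the location and size of the maximum of scaled multinomial variables are asymptotically independent, the first normal and the second double-exponential. His theorem allows a bias as large as the noise, so it applies to the maximum error of a histogram [8]. Such results, like those in [4] and [10], describe a given estimator. They do not say what the best estimator can do.

Minimax theory answers that question to first order. Korostelev [12] and Donoho [6] found the minimax size of the maximum error in Gaussian models, up to a factor $1+o(1)$. Korostelev and Nussbaum [13] did the same for densities on an interval; see also [2] and [9]. As Freedman stresses, however, the distribution of such a maximum lives on a relative scale of $1/\log n$. A first-order theorem therefore cannot tell a 5% confidence band from a 95% band. The aim here is to solve the minimax problem on that finer scale, for both location and size.

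Fix $d\ge1$. Let $\mathcal F$ be the class of all probability densities on $\mathbb R^d$ with $|f(s)-f(t)|\le|s-t|$. Any other known Lipschitz constant reduces to this one by a change of scale. An estimator $\hat f_n$ is any function computed from $n$ independent draws from $f$, perhaps with randomization; suprema are assumed measurable. Put
$$M_n=\sup_t|\hat f_n(t)-f(t)|,$$
and let $L_n$ be any measurable choice of a point where the error is at least $M_n-1/n$.

Let $\omega$ be the volume of the unit ball, and
$$H=[(d+1)/\omega]^{1/(d+1)},\qquad \alpha=d/(d+2).$$
The cone $(H-|t|)_+$ has mass 1, so $f\le H$ for all $f\in\mathcal F$. The norming constants are
$$\ell_n=\alpha\log\frac n{d+2}-\Big(d+\alpha+\frac12\Big)\log(\alpha\log n)-\frac12\log4\pi,\tag{1.1}$$
$$h_n=H\Big[\frac{(d+2)\ell_n}{n}\Big]^{1/(d+2)},\qquad \varepsilon_n=\frac{h_n}{(d+2)\ell_n}.\tag{1.2}$$

Let $\Delta_d$ be the sphere-packing density: the largest number of disjoint unit balls in a cube of side $r$ is $[\Delta_d+o(1)]r^d/\omega$ as $r\to\infty$. For $0\le v\le\pi/2$, put
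$$J(v)=\cos v+v\sin v,\qquad \xi(v)=\frac\pi2\int_0^v\frac{\cos w}{J(w)}\,dw,\qquad \gamma=\xi(\pi/2).\tag{1.3}$$
Numerically, $\gamma$ is about $1.358$. Define
$$G(x)=\exp\{-\kappa e^{-x}\},\qquad \kappa=\begin{cases}(d/e)^d\,\Delta_d&\text{if }d\ge2,\\ 2e^{-\gamma}&\text{if }d=1.\end{cases}\tag{1.4}$$
For $d\ge2$, let $\mu$ be the uniform distribution on the ball of radius $d$ about the origin. For $d=1$, let $\mu$ be the symmetric distribution on $[-\gamma,\gamma]$ with
$$\mu[-\xi(v),\xi(v)]=\frac\pi2\,\frac{\sin v}{J(v)}.\tag{1.5}$$

**Theorem 1.6.** *Fix $d\ge1$ and let $n\to\infty$.*

(a) *There are estimators, linear in the empirical measure, such that for every $x$,*
$$\liminf_n\ \inf_{f\in\mathcal F}P_f\{M_n\le h_n+\varepsilon_nx\}\ge G(x).$$
*Call any sequence of estimators with this property efficient.*

(b) *There are priors $\Pi_n$ on $\mathcal F$ such that for every sequence of estimators and every $x$,*
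$$\limsup_n P_{\Pi_n}\{M_n\le h_n+\varepsilon_nx\}\le G(x).$$

(c) *For these priors, every efficient sequence of estimators, every box $B\subset\mathbb R^d$ and every $x$,*
$$P_{\Pi_n}\{\ell_nL_n/H\in B\ \text{ and }\ M_n\le h_n+\varepsilon_nx\}\to\mu(B)\,G(x).$$

Since $G$ is continuous and strictly increasing, (a) and (b) have an immediate consequence.

**Corollary 1.7.** *The shortest fixed-width band with coverage at least $G(x)$ throughout $\mathcal F$ has half-width $h_n+\varepsilon_n[x+o(1)]$. If the loss is a bounded nondecreasing function of $(M_n-h_n)/\varepsilon_n$, the minimax risk over $\mathcal F$ converges to the integral of that function against $G$.*

The value of $\Delta_d$ is classical for $d=2$, and is also known for $d=3,8,24$: see [11], [16], [5]. In any dimension $d\ge2$, finding the best limiting coverage is equivalent to finding the sphere-packing density.

Some informal comments may explain the constants. The bias of the conical kernel is largest at points where $f$ is an exact cone, pointing up or down, over a ball of radius $h_n$. Only these points matter. When $d\ge2$ their balls cannot overlap, so a worst density is a sphere packing with a cone on each ball. The noise is greatest where $f$ is high, so the packing lies on a plateau near height $H$. A wider plateau must be lower, since the total mass is 1. The best compromise gives the factor $(d/e)^d$.

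When $d=1$, a peak and a valley can share a side. The worst densities are zigzags, and turning one corner over creates or destroys corners next to it. The problem no longer splits into independent tests. It is governed by the largest eigenvalue of the operator which turns corners over. The logarithm of the eigenvector is quadratic in the slopes, which is why a linear estimator can still be efficient.

The conical kernel and the use of independent bumps come from [12] and [6]. The eigenvector is the ground state of the XY chain of Lieb, Schultz and Mattis [14]. Squared eigenfunctions appear as least favorable priors, for a bounded normal mean, in Bickel [3]. Finding the location by comparing maxima over disjoint regions follows [7, Theorem 2.35]. Other smoothness classes and unbounded losses are not treated here.

Section 2 contains the geometry. The theorem is proved for a Poisson sample in §3 and for a sample of fixed size in §4. Section 5 replaces the Euclidean norm by any norm.

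## 2. The deterministic problem

From now on the subscript $n$ is usually dropped. Put $u=\sqrt{2\ell}$ and $\eta=\ell^{-3/4}$, and let $\Phi$ be the standard normal distribution function. Write $a\approx b$ if $a/b\to1$. By (1.1) and (1.2),
$$p:=1-\Phi(u)\approx\frac{e^{-\ell}}{\sqrt{4\pi\ell}}\approx(\ell h/H)^d.\tag{2.1}$$
When $d=1$, fix an even integer $m\ge4$ and put $\delta_m=4/(m-1)$. When $d\ge2$, put $m=1$ and $\delta_m=0$. Constants $C$ and error terms may depend on fixed parameters such as $d$, $m$ and $x$, but are uniform in $f$ and in the points considered.

Let $K(y)=H^{d+1}(1-|y|)_+$. Then
$$\int K=1,\qquad\int|y|K(y)\,dy=\alpha,\qquad\int K^2=\frac{2H^{d+1}}{d+2}.\tag{2.2}$$
For $f\in\mathcal F$, a point $t$, and a sign $\tau=\pm1$, define
$$S(z)=|z-t|-\tau[f(t)-f(z)]\ge0,\qquad D(t,\tau)=\frac1h\int K(y)S(t+hy)\,dy.$$
Thus $D$ measures how far the bias falls short of its maximum:
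$$\tau\Big[f(t)-\int K(y)f(t+hy)\,dy\Big]=\alpha h-hD(t,\tau).\tag{2.3}$$
Call $(t,\tau)$ *critical* if $f(t)\ge(1-\eta)H$ and $D(t,\tau)\le\eta$. Its *base* is the height $f(t)-\tau h$.

**Lemma 2.4.** *Let $(t,\tau)$ and $(t',\tau')$ be critical, and $s=|t-t'|$.*

(a) *$S(z)=o(h)$ for $|z-t|\le h$.*

(b) *If $\tau=\tau'$ and $s\le h$, then $s\le C\eta h$.*

(c) *If $d\ge2$, and either $\tau\ne\tau'$ or $s>h$, then the two bases differ by at most $s-2h+o(h)$.*

*Proof.* Rescale both axes so that $h=1$. Claim (a) holds because $S$ is nonnegative and 2-Lipschitz, $K$ is positive inside the unit ball, and $\eta\to0$.

Let $S'$ correspond to $(t',\tau')$. The function
$$\Gamma(z)=|z-t|-\tau\tau'|z-t'|$$
differs from $S-\tau\tau'S'$ by a constant. By (a), its oscillation is $o(1)$ on the intersection of the closed unit balls about $t$ and $t'$.

In (b), $\Gamma(t')-\Gamma(t)=2s$, so $s\le1/10$ for large $n$. Choose the origin so that $t'=-t=s\nu/2$ with $|\nu|=1$. Suppose $|z-\nu/4|\le1/40$. The convex function $w\mapsto|z+w\nu|$ is at most $1/40$ at $w=-1/4$ and at least $7/40$ at $w=-s/2$. From there on its slope is at least $1/2$. So $\Gamma(z)\ge s/2$ and $\Gamma(-z)\le-s/2$, whence
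$$(S+S')(z)+(S+S')(-z)\ge s.$$
The kernels centered at $t$ and $t'$ are bounded below at all these points $\pm z$. Integration gives (b).

For (c), the first step is $s\ge2-o(1)$. Suppose $s\le2$. If $\tau=\tau'$, compare $\Gamma$ at the midpoint of $[t,t']$ with $\Gamma$ at the point of that segment at distance 1 from $t$. If $\tau\ne\tau'$, compare the midpoint with a point at distance 1 from both $t$ and $t'$; there is one, because the unit sphere is connected. In either case the difference is $2-s$, which must then be $o(1)$.

Now take the two points of the segment at distance 1 from its ends. They are $|s-2|$ apart. By (a), the values of $f$ there are within $o(1)$ of the bases. ∎

The case $d=1$ needs an algebraic identity. Let $\sigma$ be a word of $m$ letters $\pm1$, arranged on a cycle. Let $\bar\sigma$ be its average, and $a_1<\dots<a_k$ the positions of the letters $+1$. Put
$$\psi(\sigma)=\prod_{i<j}\sin\frac{\pi(a_j-a_i)}m>0.$$
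A *corner* is a pair of adjacent unequal letters, and its sign $\tau$ is the first letter. Its *ratio* is $R=\psi(\sigma')/\psi(\sigma)$, where $\sigma'$ has the two letters exchanged. For a slope $s$ with $|s|\le1$, define
$$\lambda(s)=\frac4\pi\cos\frac{\pi s}2\quad(d=1),\qquad\lambda(s)=\Delta_d(1-|s|)\quad(d\ge2).\tag{2.5}$$

**Lemma 2.6.** *Let $d=1$.*

(a) *The sum of $R$ over the corners of $\sigma$ is $2\sin(\pi k/m)/\sin(\pi/m)$. This lies between $m\lambda(\bar\sigma)/2$ and $m\lambda(\bar\sigma)/2+1$.*

(b) *For a corner in positions $0,1$ modulo $m$,*
$$R=\exp\Big\{-\tau\sum_{i\ne0,1}\beta_i\sigma_i\Big\},\qquad\beta_i=\frac12\log\Big|\frac{\sin(\pi i/m)}{\sin(\pi(i-1)/m)}\Big|.$$

*Proof.* By Vandermonde's formula, the product defining $\psi$ is a constant times $\det[\exp(2\pi\sqrt{-1}\,a_jr/m)]$, where $r$ runs from $-(k-1)/2$ to $(k-1)/2$ in unit steps. Add the $2k$ expressions obtained by changing one $a_j$ by $\pm1$. Each term of the determinant is multiplied by
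$$\sum_r2\cos(2\pi r/m)=2\sin(\pi k/m)/\sin(\pi/m).$$
Moves to an occupied position contribute 0, and the other moves are the exchanges at corners. The bounds in (a) follow from $\sin(\pi k/m)=\cos(\pi\bar\sigma/2)$ and $m\le\pi/\sin(\pi/m)\le m+1$.

For (b), the definition gives $\log R=-\tau\sum\beta_i(1+\sigma_i)$, and $\sum\beta_i$ telescopes to 0. ∎

For $d\ge2$, let $\Theta=0$. For $d=1$, let $c_k=\beta_{k+1}(m-1-k)/(m-1)$ and
$$\Theta(t)=\frac1h\sum_{k=1}^{m-2}c_k\big[f(t+(k+1)h)-f(t+kh)+f(t-(k+1)h)-f(t-kh)\big].\tag{2.7}$$
Then $|\Theta|\le C$ and $|\Theta(t)-\Theta(t')|\le C|t-t'|/h$.

Call a set $T$ of critical pairs *separated* if any two of the same sign are more than $h$ apart. The object of this section is the following bound.

**Proposition 2.8.** *Uniformly over $f\in\mathcal F$ and separated $T$,*
$$p\sum_{(t,\tau)\in T}\exp\{-\tau\Theta(t)-\ell[1-f(t)/H]\}\le\kappa+\delta_m+o(1).$$

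The first step counts critical pairs in terms of the average slope of $f$. The second optimizes over the shape of $f$ near its top.

**Lemma 2.9.** *For large $n$ there is an $\bar f\in\mathcal F$, an average of translates of $f$ by at most $\sqrt h$, with the following property. Let $T$ be separated, with weights $w(t)\ge0$. Let $\bar w\ge0$ satisfy $\bar w(s)\ge w(t)$ whenever $|s-t|\le\sqrt h$. Then*
$$\sum_Tw(t)e^{-\tau\Theta(t)}\le\frac1{\omega h^d}\int\bar w(s)\,[\lambda(\nabla\bar f(s))+\delta_m+o(1)]\,ds.$$

*Proof for $d\ge2$.* Let $\Omega$ be the ball of radius $\sqrt h$ about $s$, and $\bar f(s)$ the average of $f$ over $\Omega$. Choose a unit vector $\nu$ with $\nu\cdot\nabla\bar f(s)=|\nabla\bar f(s)|$. The map $\Psi(t)=t-f(t)\nu$ is nondecreasing on each line parallel to $\nu$. So
$$\operatorname{vol}\Psi(\Omega)=\int_\Omega(1-\nu\cdot\nabla f)=(1-|\nabla\bar f(s)|)\operatorname{vol}\Omega.$$

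Move each point $t$ of $T$ in $\Omega$ to $t-y\nu$, where $y$ is its base. The new points are within $h$ of $\Psi(\Omega)$. By (2.4c) and the triangle inequality, they are at least $2h-o(h)$ apart.

Tile space by cubes of side $h^{3/4}$. In each cube the new points number at most $[\Delta_d+o(1)]/(\omega h^d)$ per unit volume. The boundary of $\Psi(\Omega)$ lies in $\Psi(\partial\Omega)$, and $\Psi$ is 2-Lipschitz. So the cubes within $h$ of that boundary have total volume $o(\operatorname{vol}\Omega)$. The number of points of $T$ in $\Omega$ is therefore at most
$$[\lambda(\nabla\bar f(s))+o(1)]\operatorname{vol}\Omega/(\omega h^d).$$
Multiply by $\bar w(s)/\operatorname{vol}\Omega$ and integrate over $s$.

*Proof for $d=1$.* Let $\bar f(s)=m^{-1}\sum_{i=0}^{m-1}f(s+ih)$, and rescale so that $h=1$. Choose $y$ uniformly in $[0,1)$. Given $y$, put independent letters $\pm1$ on the sites $a\in y+\mathbb Z$, with means $f'(a)$. A *run* is a set of $m$ consecutive sites; its letters are read as a cyclic word.

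Fix $(t,\tau)\in T$, and number the sites so that $t$ lies between sites 0 and 1. Site $i$ is uniform on $(t+i-1,t+i)$, so
$$E\sigma_i=f(t+i)-f(t+i-1).$$
By (2.4a), the event $A_{t,\tau}=\{\sigma_0=\tau,\ \sigma_1=-\tau\}$ has probability $1-o(1)$.

There are $m-1$ runs containing sites 0 and 1. Of these, $m-1-k$ contain site $k+1$, and equally many contain site $-k$. Also $\beta_{-k}=-\beta_{k+1}$. So $\Theta(t)$ is the expectation of $\sum_{i\neq0,1}\beta_i\sigma_i$, summed over a run and averaged over these runs. By Jensen's inequality and (2.6b),
$$e^{-\tau\Theta(t)}\le\frac1{m-1}\,E\Big[1_{A_{t,\tau}}\sum_{\text{runs}}R\Big]+o(1),$$
where $R$ is the ratio of the corner at sites $0,1$ in the run.

Multiply by $w(t)$ and sum over $T$. As $T$ is separated, each corner of each run is used at most once. By (2.6a), the run starting at $s$ contributes at most $\bar w(s)[m\lambda(\bar\sigma)/2+1]/(m-1)$. Given $y$, the mean of $\bar\sigma$ is $\bar f'(s)$, and $\lambda$ is concave. So the conditional expectation of this contribution is at most $\bar w(s)[\lambda(\bar f'(s))+\delta_m]/2$. Averaging over $y$ turns the sum over runs into an integral. The error terms are covered by $\sum_Tw\le2\int\bar w$. ∎

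**Lemma 2.10.** *For $\bar f\in\mathcal F$, let $\phi(\xi)=\ell[1-\bar f(H\xi/\ell)/H]$ and $Y=2\eta\ell$. Then*
$$\frac1\omega\int_{\phi\le Y}e^{-\phi}\le d!+o(1),\qquad\frac1\omega\int_{\phi\le Y}\lambda(\nabla\phi)e^{-\phi}\le\kappa+o(1).$$

*Proof.* Let $(1-2\eta)H\le b\le H$. Suppose $\{\bar f\ge b\}$ is nonempty, with volume $\omega r^d$. For $0<y<b$, its $(b-y)$-neighborhood lies in $\{\bar f\ge y\}$. By the Brunn–Minkowski inequality, that neighborhood has volume at least $\omega(r+b-y)^d$. Integrating over $y$,
$$H^{d+1}\ge(r+b)^{d+1}-r^{d+1}\ge b^{d+1}+(d+1)b^dr.$$
Hence $r\le H-b+O(\eta^2)$. Write $\operatorname{vol}\{\phi\le y\}=\omega r(y)^d$. Since $\ell\eta^2\to0$,
$$r(y)\le y+o(1)\qquad\text{for }0\le y\le Y.\tag{2.11}$$
The first assertion follows.

Suppose $d\ge2$. By the isoperimetric inequality, $\{\phi\le y\}$ has perimeter at least $d\omega r(y)^{d-1}$. The coarea formula [15] gives
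$$\frac1\omega\int_{\phi\le Y}(1-|\nabla\phi|)e^{-\phi}\le\int_0^Y[r(y)^d-d\,r(y)^{d-1}]e^{-y}\,dy+r(Y)^de^{-Y}.$$
The function $(r^d-dr^{d-1})_+$ is nondecreasing. By (2.11), the right side is at most
$$\int_d^\infty(y^d-dy^{d-1})e^{-y}\,dy+o(1)=(d/e)^d+o(1).$$

Suppose $d=1$. Note that $J'(v)=v\cos v$ and $(\sin v/J)'=\cos^2v/J^2$. For $y\ge0$, define $v$ by $J(v)=\min(e^y,\pi/2)$, and put $k(y)=(\pi/2)\sin v/J(v)$. Then $0\le k\le1$. On $[0,\pi/2]$ the cosine lies below its tangent at $v$, so
$$e^{-y}\cos(\pi s/2)\le1-|s|k(y)\qquad\text{for }|s|\le1.\tag{2.12}$$
Integration by parts gives
$$\int_0^{\log(\pi/2)}k(y)\,dy=\frac\pi2\int_0^{\pi/2}\sin v\;d(-1/J)=\gamma-1.$$
So $c:=\int_0^\infty(1-k)=1+\log(\pi/2)-\gamma$.

Let $a=\min\phi$; there is nothing to prove unless $a\le Y$. Every level between $a$ and $Y$ is crossed at least twice. Use (2.12) with $y=\phi-a$, and then (2.11):
$$\int_{\phi\le Y}e^{-(\phi-a)}\cos(\pi\phi'/2)\le2Y+o(1)-2\int_0^{Y-a}k\le2(a+c)+o(1).$$
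Multiply by $(2/\pi)e^{-a}$. Since $(a+c)e^{-a}\le e^{c-1}$, the result is at most $2e^{-\gamma}+o(1)$. ∎

*Proof of 2.8.* In (2.9), take $w=\exp\{-\ell(1-f/H)\}$. As $\ell\sqrt h\to0$, one may take $\bar w=[1+o(1)]\exp\{-\ell(1-\bar f/H)\}$ on $\{\bar f\ge(1-2\eta)H\}$, and 0 elsewhere. Substitute $s=H\xi/\ell$, and use (2.1) and (2.10). ∎

The extremal shape $g$ in (2.10) will be needed later. For $d\ge2$, let $g(\xi)=\max(d,|\xi|)$. For $d=1$, let $g(\xi)=|\xi|$ when $|\xi|\ge\gamma$, and
$$g(\pm\xi(v))=\gamma+\log[2J(v)/\pi].$$
In this case $g$ is continuously differentiable, with $g'(\xi(v))=2v/\pi$. In all dimensions $g$ is 1-Lipschitz and $g(\xi)\ge|\xi|$. Direct integration gives
$$\omega^{-1}\lambda(\nabla g)e^{-g}\,d\xi=\kappa\,\mu(d\xi).\tag{2.13}$$

## 3. The Poisson case

In this section the data are a Poisson process $N$ with intensity $nf$. Two standard estimates will be used.

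**Lemma 3.1.** *Let $I=\int\varphi\,(dN-nf\,dt)$, where $|\varphi|\le b$.*

(a) *$Ee^I\le\exp\{\tfrac12e^b\operatorname{Var}I\}$.*

(b) *If $\operatorname{Var}I=1$, $z\ge1$ and $bz^3\to0$, then $P\{I>z\}\approx1-\Phi(z)$.*

*Proof.* Claim (a) follows from $\log Ee^{zI}=n\int(e^{z\varphi}-1-z\varphi)f$. In (b), this logarithm is $z^2/2+O(bz^3)$. Tilt the law by $e^{zI}$. Then $I$ is again a Poisson integral, with mean $z+O(bz^2)$ and variance $1+O(bz)$. By the Berry–Esseen theorem, the distribution function of $I-z$ is within $O(bz^2)$ of $\Phi$. Undoing the tilt,
$$P\{I>z\}=e^{-z^2/2+o(1)}\big\{e^{z^2/2}[1-\Phi(z)]+O(bz^2)\big\}.$$
The first term in braces is of order $1/z$. ∎

In each application below, $b$ is at most $h$ times a power of $\ell$. So the factor $e^b$ is harmless, and the condition in (b) holds.

The estimator can now be defined. For $d\ge2$, let $K_n=K$. For $d=1$, let $K^*(y)=\sqrt\ell\,K(\sqrt\ell\,y)$ and
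$$K_n(y)=K(y)+\frac1{3\ell}\sum_{k=1}^{m-2}c_k\big[K^*(|y|-k-1)-K^*(|y|-k)\big].$$
These kernels vanish for $|y|>m$ and are Lipschitz uniformly in $n$. Also $\int K_n^2=\int K^2+O(\ell^{-3/2})$. Divide space into cubical cells of side $h/\ell^2$. Throughout the cell with center $t$, estimate $f$ by
$$\hat f(t)=\frac1{nh^d}\int K_n\Big(\frac{z-t}h\Big)N(dz).\tag{3.2}$$

**Proposition 3.3.** *For the estimator (3.2), uniformly over $f\in\mathcal F$,*
$$P\{M\le h+\varepsilon x\}\ge\exp\{-(\kappa+\delta_m)e^{-x}\}-o(1).$$

*Proof.* At the centers of the cells, put $Z(t)=[\hat f(t)-E\hat f(t)]/(u\varepsilon)$. By (1.2) and (2.2),
$$\operatorname{Var}Z(t)=f(t)/H+O(\ell^{-3/2}),\qquad h=\alpha h+u^2\varepsilon.$$
Moreover,
$$E\hat f(t)=\int K(y)f(t+hy)\,dy+\varepsilon\Theta(t)+o(\varepsilon),$$
and $f$ varies by $o(\varepsilon)$ over a cell. In view of (2.3), if $M>h+\varepsilon x$ then for some center $t$ and sign $\tau$,
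$$-\tau Z(t)>u+\frac{x+\tau\Theta(t)+(d+2)\ell D(t,\tau)-o(1)}u.\tag{3.4}$$
The pairs which are not critical will be eliminated first. By (2.1), $h^{-d}e^{-\ell}$ is bounded by a power of $\ell$.

Suppose $f(t)<(1-\eta)H$. Apply Markov's inequality to $\cosh(uZ)-1$, and use (3.1a). The chance of (3.4) is at most
$$C\ell\operatorname{Var}Z(t)\cdot\exp\{-\ell-\ell^{1/4}\}.$$
Since $\int f=1$, the variances add up to $O(\ell^{2d}h^{-d})$. So these centers contribute $o(1)$ in all.

The remaining centers number $O(\ell^{2d}h^{-d})$. If $D(t,\tau)>\eta$, then (3.1a) bounds the chance of (3.4) by $C\exp\{-\ell-\ell^{1/4}\}$. These pairs also contribute $o(1)$.

By (2.4b), the critical pairs of either sign fall into clusters of diameter at most $C\eta h$, more than $h$ apart. Choose one pair from each cluster, to get a separated set $T$. Let $(t,\tau)$ be in the cluster of $(t_0,\tau)\in T$, and put
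$$U=-\tau Z(t),\qquad V=-\tau[Z(t)-Z(t_0)].$$
Then $\operatorname{Var}V=O(\eta^2)=O(u^{-3})$. Also
$$2\operatorname{Cov}(U,V)=\operatorname{Var}V+\operatorname{Var}Z(t)-\operatorname{Var}Z(t_0)=O(u^{-3}).$$
Apply (3.1a) to $uU+u^{3/2}V$:
$$P\{U>u-C/u,\ V>u^{-9/8}\}\le C\exp\{-\ell-u^{3/8}\}.$$
This too sums to $o(1)$. Apart from an event of probability $o(1)$, then, $M>h+\varepsilon x$ entails one of the events
$$A_{t,\tau}=\{-\tau Z(t)>u+[x+\tau\Theta(t)-o(1)]/u\},\qquad(t,\tau)\in T,$$
where the $o(1)$ is not random. By (3.1b), and because $\ell\eta^2\to0$,
$$P(A_{t,\tau})\approx p\exp\{-x-\tau\Theta(t)-\ell[1-f(t)/H]\}.$$
By (2.8), these probabilities add up to at most $(\kappa+\delta_m)e^{-x}+o(1)$.

Each event depends only on the data within $mh$ of its center. So it is independent of the family of all the others, except for boundedly many neighbors. The Lovász local lemma [1, Lemma 5.1.1] says that if $0\le r_i<1$ and $P(A_i)\le r_i\prod_j(1-r_j)$, with $j$ running over the neighbors of $i$, then the chance that no $A_i$ occurs is at least $\prod_i(1-r_i)$. Here $r_i=[1+o(1)]P(A_i)$ will do. ∎

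The lower bound will be proved conditionally on the data; this is what yields the law of the location. For the moment, $f$ need not have mass exactly 1.

**Proposition 3.5.** *There are priors on uniformly bounded, nonnegative, 1-Lipschitz functions $f$, with the following properties.*

(a) *There are disjoint open sets, called blocks, of diameter $o(1/\ell)$. Off the blocks $f$ is not random, and its restrictions to different blocks are independent.*

(b) *With probability tending to 1, $\;1+n^{-2/5}\le\int f\le1+3n^{-2/5}$.*

(c) *Let $x$ be rational and $B$ a box with rational vertices. For any estimator, the posterior chance that the error is less than $h+\varepsilon x$ throughout the blocks meeting $(H/\ell)B$ is at most $G(x)^{\mu(B)}+o_P(1)$. For the remaining blocks, the corresponding chance is at most $G(x)^{1-\mu(B)}+o_P(1)$.*

The construction depends on $m$ and on a large number $W$, both held fixed until the end. It does not depend on $x$. Start from
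$$f_0(t)=\big[H-\ell^{-3/2}-(H/\ell)\,g(\ell t/H)\big]_+.$$
Its mass is at most $1-c\ell^{-3/2}$ for some $c>0$. Each block gets an independent parameter $\theta=(\sigma,a)$. The vector of *offsets* $a$ is uniform on $[0,W]^m$, independent of $\sigma$.

Suppose $d\ge2$. Then $f_0$ is flat on the ball of radius $dH/\ell$. Tile space by cubes of side $\sqrt h$. In each cube inside that ball, pack as many balls of radius $h+W\varepsilon$ as possible; these are the blocks. In the block centered at $t$, let $\sigma$ be a fair sign, and add to $f_0$ the cone
$$\sigma\,(h+\sigma\varepsilon a-|\cdot-t|)_+.$$
Call $t$ a *tip*, with sign $\sigma$ and ratio $R=1$.

Suppose $d=1$. Let $y_i=2h\lfloor f_0(imh)/2h\rfloor$ and $t_i=im(h+2W\varepsilon)$. The blocks are the intervals $(t_i,t_{i+1})$ for which $[imh,(i+1)mh]\subset[-\gamma/\ell,\gamma/\ell]$. Set $f(t_i)=y_i$ at their ends, and let $f$ fall to 0 at unit slope beyond the outermost blocks. Since $m$ is even, $y_{i+1}-y_i=(2k-m)h$ for an integer $k$ in $[0,m]$. Choose $\sigma$ among the words with $k$ letters $+1$, with probability proportional to $\psi(\sigma)^2$.

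The graph over the block is a slightly perturbed zigzag with slopes $\sigma$. To describe it, let $(r,s)$ stand for the point with abscissa $t_i+r+s$ and height $y_i+r-s$. A curve along which $r$ and $s$ are nondecreasing is a 1-Lipschitz graph. Write the offsets as $a_1,\dots,a_k,a'_1,\dots,a'_{m-k}$. The $j$th letter $+1$ is an up step, along the line
$$s=h\cdot\#\{\text{earlier letters }-1\}+\varepsilon[(j-1)W+a_j].$$
The $j$th letter $-1$ is a down step, along the line
$$r=h\cdot\#\{\text{earlier letters }+1\}+\varepsilon[(j-1)W+a'_j].$$
Consecutive steps of opposite kinds run until they meet. An end of the $j$th up step not determined in this way is placed at $r=(j-1)h$ or $r=jh$, as appropriate; likewise for down steps, with $s$ in place of $r$. Close the remaining gaps, including those at the ends of the block, by straight segments. These have length $O(\varepsilon)$ and are nondecreasing in $r$ and $s$, because the bracketed terms increase with $j$ and lie in $[0,mW]$. The tips are the points where opposite steps meet. Each has the sign and ratio of the corresponding corner of $\sigma$.

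In all dimensions, the function so constructed is within $O(\ell^{-2})$ of $f_0$, so its mass is less than 1. Add a distant nonrandom cone to make the expected mass $1+2n^{-2/5}$. The variance of the mass is $O(h^{-d}h^{2d+2})=O(\ell/n)$. This proves (3.5a) and (3.5b) for fixed $m$ and $W$. On a block containing the point $H\xi/\ell$,
$$f=H\{1-[g(\xi)+o(1)]/\ell\}.\tag{3.6}$$

Now fix $x$. Put $\rho=h+\varepsilon x$ and $z=\sqrt W$, and suppose $z>2+4|x|$. Two operations can be performed at a tip $t$ of sign $\tau$.

To *press* the tip by $w$ is to translate the offsets so that the tip moves vertically by $-\tau w\varepsilon$. For $d\ge2$, subtract $\tau w$ from $a$. For $d=1$, add $\tau w/2$ to the offset of the up step at the tip, and subtract it from that of the down step.

To *flip* the tip, press it by $2x$, and then reverse $\sigma$ if $d\ge2$, or exchange the two letters if $d=1$. The tip stays at $t$, changes sign, and moves vertically by $-2\tau\rho$. A second flip restores $\theta$. A flip is allowed only if the new offsets are in $[0,W]^m$.

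Let $\theta'$ be the result of flipping, and $\theta^*$ the result of pressing by $z$. Within distance $h-C\varepsilon$ of $t$,
$$f_{\theta'}-f_\theta=-2\tau(\rho-|\cdot-t|),\qquad f_{\theta^*}-f_\theta=-\tau z\varepsilon.\tag{3.7}$$
Both differences vanish beyond distance $h+C\varepsilon$, and are $O(\varepsilon)$ in between.

Consider one block. Let $q$ be the posterior density of $\theta$ with respect to counting measure times Lebesgue measure. Call a flip *close* if $|\log[q(\theta')/q(\theta)]|\le z$. Let $\mathcal E$ be the set of $\theta$ which have all offsets in $[z,W-z]$, and have a tip such that

(i) $\;0<\log[q(\theta')/q(\theta)]\le z$;

(ii) no other flip of $\theta$ or of $\theta'$ is close;

(iii) $\;q(\theta^*)\ge e^{z/2}q(\theta)$.

Let $Q$ be the posterior probability of $\mathcal E$. It depends only on the data in the block.

**Lemma 3.8.** (a) *For any estimator, the posterior chance of an error of at least $\rho$ in the block is at least $Q$.*

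(b) *$Q\le me^{-z/2}$.*

(c) *With $\xi$ as in (3.6),*
$$EQ=[1+o(1)]\,(1-2/z)^m(1-e^{-z/2})\;p\,e^{-x-g(\xi)}\;E\sum_{\rm tips}R.$$

*Proof.* By (i) and (ii), the pairs $\{\theta,\theta'\}$ with $\theta\in\mathcal E$ are disjoint. The two functions in a pair differ by $2\rho$ at the tip, so the estimator misses one of them by at least $\rho$. The map $\theta\mapsto\theta'$ is piecewise a translation, and it increases $q$. This proves (a).

For each of the at most $m$ positions of a tip, $\theta\mapsto\theta^*$ is one-to-one and piecewise a translation. So (iii) gives (b).

For (c), note that $EQ$ is the unconditional chance that the true $\theta$ is in $\mathcal E$. The condition on the offsets has probability $(1-2/z)^m$. Fix such a $\theta$ and one of its tips, and compute under $\theta$. With $\varphi=f_{\theta'}-f_\theta$, the log likelihood ratio of $\theta'$ to $\theta$ is
$$\Lambda=\int\log(1+\varphi/f_\theta)\,dN-n\int\varphi.$$
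Since $\varphi=O(h)$, its variance is $[1+O(h)]\,n\int\varphi^2/f_\theta$, and its mean is $-\frac12[1+O(h)]$ times the variance. Write the variance as $4v^2$. By (1.2), (3.6) and (3.7),
$$v^2/2=\ell+x+g(\xi)+o(1).$$
Let $U=(\Lambda-E\Lambda)/2v$. As $\log[q(\theta')/q(\theta)]=\Lambda+2\log R$, condition (i) says
$$v+\frac{-\log R+o(1)}v<U\le v+\frac{z/2-\log R+o(1)}v.$$
By (3.1b), this has probability $[1+o(1)]\,p\,e^{-x-g(\xi)}R\,(1-e^{-z/2})$.

It remains to show that (i) together with the failure of (ii) or (iii) has probability $o(p)$. Two distinct tips of $\theta$ either have opposite signs or are at least $2h-O(\varepsilon)$ apart. By (3.7), their statistics $U$ and $U_1$ have covariance at most $o(1)$. If both flips are close, both statistics exceed $u-C/u$. Applied to $u(U+U_1)$, estimate (3.1a) bounds the chance of this by $e^{-[2-o(1)]\ell}=o(p)$. The same bound holds under $\theta'$, for two close flips of $\theta'$. On the event (i), the likelihood of $\theta$ is at most a constant times that of $\theta'$. This disposes of (ii).

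Let $\Lambda^*$ be the log likelihood ratio of $\theta^*$ to $\theta$. Its mean and variance are $O(1/\ell)$. By (3.7) and (1.2),
$$\operatorname{Cov}(\Lambda,\Lambda^*)\approx2z\varepsilon\,nh^{d+1}/H^{d+2}=2z,$$
so $\operatorname{Cov}(U,\Lambda^*)\approx z/u$. Apply (3.1a) to $u(U-\Lambda^*+E\Lambda^*)$:
$$P\{U>u-C/u,\ \Lambda^*<z/2\}\le\exp\{-\ell-zu/2+o(u)\}=o(p).$$
This disposes of (iii). Finally, (ii) makes the events for different tips disjoint, so their probabilities add. ∎

*Proof of 3.5.* The blocks are independent under the posterior. By (3.8a), each chance in (3.5c) is at most $\exp\{-\sum Q\}$, summed over the blocks in question.

For $d\ge2$, each block has $\sum R=1$, and there are $[\Delta_d+o(1)]/(\omega h^d)$ blocks per unit volume of the plateau.

For $d=1$, there are $[1+o(1)]/(mh)$ blocks per unit length. The law of $\sigma$ is invariant under rotation, and all but one of its $m$ adjacent pairs lie inside the block. So $E\sum_{\rm tips}R$ is $1-1/m$ times the sum in (2.6a). Also $\bar\sigma$ is within $2/m+o(1)$ of $-g'(\xi)$.

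Now (2.1), (2.13) and (3.8c) show that, over the blocks meeting $(H/\ell)B$,
$$E\sum Q=(1-2/z)^m(1-e^{-z/2})\,[\kappa\mu(B)+O(\delta_m)]\,e^{-x}+o(1),$$
where the constant in $O(\delta_m)$ is absolute. The same holds for the remaining blocks, with $1-\mu(B)$. The $Q$'s are independent, so by (3.8b),
$$\operatorname{Var}\sum Q\le me^{-z/2}\,E\sum Q.$$

Enumerate the rational pairs $(B,x)$. Given $k$, choose $m$ large if $d=1$, then $W$, and then $n_k>n_{k-1}$, so that the following holds for $n\ge n_k$. The blocks have diameter at most $1/(k\ell)$; and with probability at least $1-1/k$, the inequality in (3.5b) holds and both sums are within $1/k$ of their targets $\kappa\mu(B)e^{-x}$ and $\kappa[1-\mu(B)]e^{-x}$, for each of the first $k$ pairs. None of this involves the estimator. Use the $k$th choice for $n_k\le n<n_{k+1}$. ∎

**Corollary 3.9.** *Under the priors of (3.5), every sequence of estimators satisfies $\limsup P\{M\le h+\varepsilon x\}\le G(x)$ for all $x$. Suppose the probability converges to $G(x)$ for all $x$, and the error at $L$ is $M-o_P(\varepsilon)$. Then for every box $B$,*
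$$P\{\ell L/H\in B,\ M\le h+\varepsilon x\}\to\mu(B)G(x).$$

*Proof.* Take $B$ and $x$ rational. Let $B_n$ be the union of $(H/\ell)B$ and the blocks meeting it. Write the maximum errors over $B_n$ and its complement as $h+\varepsilon X_1$ and $h+\varepsilon X_2$. Given the data and any randomization, $X_1$ and $X_2$ are independent. Let $F_i(x)$ be the conditional chance that $X_i<x$. By (3.5c),
$$F_1(x)\le G(x)^{\mu(B)}+o_P(1),\qquad F_2(x)\le G(x)^{1-\mu(B)}+o_P(1).$$
Multiplying and taking expectations gives the first assertion, since $G$ is continuous.

Under the further hypothesis, $E[F_1(x)F_2(x)]\to G(x)>0$. This forces each $F_i(x)$ to converge in probability to its upper bound. So $X_1$ and $X_2$ are asymptotically independent, with distribution functions $G^{\mu(B)}$ and $G^{1-\mu(B)}$; an exponent 0 means convergence to $-\infty$. Ties have probability 0 in the limit. Therefore
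$$P\{L\in B_n,\ M\le h+\varepsilon x\}\to\int_{-\infty}^xG^{1-\mu(B)}\,dG^{\mu(B)}=\mu(B)G(x).$$
The blocks have diameter $o(1/\ell)$, and $\mu$ has a density. Approximating a general box from inside and outside completes the proof. ∎

## 4. The multinomial case

With a sample of fixed size, the counts in disjoint regions are multinomial rather than independent. Theorem 1.6 follows from §3 by coupling. An error of order $n^{-2/5}$ is $o(\varepsilon)$ in every dimension, and can be ignored.

*Proof of 1.6a.* Extend the sample to an infinite sequence. Let $N$ consist of its first $n'$ terms, where $n'$ is an independent Poisson variable with mean $n$. Compare (3.2) computed from $N$ with (3.2) computed from the first $n$ terms.

Let $k=\lceil n^{0.55}\rceil$. With probability tending to 1, the two data sets differ only in terms with index in $(n-k,n+k]$. Tile space by cubes of side $h$; each has probability at most $Hh^d$. The chance that some cube receives $j$ or more of these $2k$ terms is at most
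$$2k\,(2kHh^d)^{j-1}/j!.$$
This tends to 0 for $j=\lceil C(kh^d+\log n)\rceil$, if $C$ is large. So, with probability tending to 1 uniformly in $f$, the two estimators differ everywhere by at most
$$Cj/(nh^d)=O(k/n+h^2)=o(\varepsilon).$$

Thus (3.3) holds for the sample of size $n$. For $d\ge2$, this is the assertion. For $d=1$, let $m$ increase with $n$, slowly enough that the error in (3.3) still tends to 0 for each rational $x$. Other $x$ follow by monotonicity. ∎

*Proof of 1.6b and 1.6c.* Draw $f$ from the prior in (3.5). If $\int f\ge1$, then $f/\int f$ belongs to $\mathcal F$. Let $\Pi_n$ be the law of this density, with the cone $(H-|t|)_+$ substituted when $\int f<1$.

Put the points of a Poisson process with intensity $nf$ in random order. Given $f$ and their number, they are independent draws from $f/\int f$. By (3.5b), with probability tending to 1 there are at least $n$ of them, and $f$ differs from $f/\int f$ by $O(n^{-2/5})$ uniformly.

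Given an estimator for samples of size $n$, apply it to the first $n$ points. This produces a randomized estimator for the Poisson problem. Off an event of vanishing probability, its error function is within $o(\varepsilon)$ of the error function of the given estimator under $\Pi_n$. The first assertion of (3.9) gives (b). If the given estimators are efficient, then their probabilities under $\Pi_n$ converge to $G(x)$, and the second assertion of (3.9) gives (c). ∎

## 5. A generalization

For $d\ge2$, little use was made of the Euclidean norm. Let $|\cdot|$ be any norm on $\mathbb R^d$, and define $\mathcal F$, $\omega$ and $\mu$ in terms of it. Let $\Delta_d$ be the greatest density of a packing by translates of its unit ball.

**Theorem 5.1.** *For $d\ge2$, Theorem 1.6 and Corollary 1.7 hold for every norm, with these definitions.*

*Proof.* The integrals (2.2) depend only on homogeneity. Lemma 2.4 uses only the properties of a norm and the connectedness of its unit sphere.

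Measure gradients in the dual norm, both in (2.5) and afterward. In (2.9), keep $\Omega$ Euclidean, and choose $\nu$ of norm 1 so that $\nu\cdot\nabla\bar f(s)$ equals the dual norm of the gradient.

In (2.10), the Brunn–Minkowski step is unchanged. The coarea formula now produces the perimeter weighted by the dual norm of the normal vector. By Wulff's inequality [15], this is again at least $d\omega r^{d-1}$ for a set of volume $\omega r^d$.

Sections 3 and 4 apply as written. ∎

For the maximum norm, the unit ball tiles space, and $\kappa=(d/e)^d$.
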